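# Convex Far-Field Reflectors and a Contraction Theorem for Logarithmic Optimal Transport on the Sphere

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We prove a spherical analogue of Caffarelli's contraction theorem in which a far-field reflector takes the place of the Brenier map. Let $K\subsetneq S^n$ be closed and convex with positive measure. We construct a convex, real-analytic mirror for which the direct and reflected light of an isotropic point source together illuminate $K$ uniformly. The resulting map $S^n\to K$ preserves normalized volume, fixes $K$ pointwise, and is 1-Lipschitz. On $S^n\setminus K$ it is the unique optimal transport onto $K$ for the cost $\log(1-x\cdot y)$. Convexity, contraction and optimality also hold for targets on proper convex subsets of a great $k$-sphere with density $h^{n-k}$, where $h$ is concave and 1-homogeneous. Caffarelli's Gaussian theorem follows as $n\to\infty$. We deduce that every closed convex set $C\subsetneq\mathbb R^n$, $n\ge2$, with asymptotic volume ratio $a>0$ admits a 1-Lipschitz retraction that sends Lebesgue measure to $a^{-1}$ times Lebesgue measure on $C$. In particular, the best constant for extending functions from $C$ with control of $\int|\nabla f|^n$ is exactly $1/a$.

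## 1 Introduction

A transport sampler draws a point from a simple reference law and moves it by a deterministic map. The Lipschitz constant of this map determines how input errors are amplified, and which concentration and spectral estimates pass to the target. The basic result is Caffarelli's theorem [6]: the Brenier map from the standard Gaussian measure $\gamma$ to a probability measure $e^{-V}\gamma$, with $V$ convex, is 1-Lipschitz. Euclidean extensions to densities with polynomial tails are given in [8, 2].

On the sphere, the corresponding question has had mostly negative answers for optimal maps. E. Milman [15] proposed contraction principles with the round sphere as the model space. Beck and Jerison [5] asked whether the quadratic-cost optimal map from a hemisphere to a log-concave measure on a convex subset is a contraction, and whether equality forces a splitting. Fathi, Fradelizi, Gozlan and Zugmeyer [10] showed that the map need not be a contraction. Ge and Serres [12] obtained contracting optimal maps in a perturbative regime of nearly round manifolds.

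The closest earlier result is due to Aryan, Han and Zhu [3]. Using inverse mean curvature flow, they map a hemisphere onto any convex subset of positive measure by a contraction that preserves normalized volume. Their construction does not solve a transport problem. They also exhibit a lune for which the quadratic-cost optimal map is not even Lipschitz.

Our starting point is the far-field geometric optics approximation sampling (GOAS) of Sun and Zheng [17]. There, uniformly distributed rays are reflected toward the target by an envelope of confocal paraboloids. The reflection map is optimal for the cost $-\log(1-x\cdot y)$, and a dual reflector inverts it [19]. The analysis in [17] concerns well-posedness and discretization, and gives no Lipschitz bound for the reflection map.

We obtain such a bound, with constant one, after two changes to the optical system. First, we take the opposite envelope of paraboloids, which corresponds to the cost
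$$c(x,y)=\log(1-x\cdot y);$$
see [19, 4]. Second, the source shines in all directions, and rays that already point into the target leave without reflection. This is the usual behavior for concave costs, where the mass common to the two measures stays in place [11]. For this envelope, convexity of the mirror is no longer automatic. It turns out to be the property that makes the reflection map a contraction.

Let $\sigma$ be the uniform probability measure on $S^n$. Our results are the following.

- **Contraction (Theorem 4.1).** Let $\nu$ be the uniform probability measure on a closed convex set $K\subsetneq S^n$ of positive measure. More generally, let $\nu$ have density proportional to $h^{n-k}$ on a $k$-dimensional convex set $K$ other than a great sphere, with $h$ positive, concave and 1-homogeneous. Then the $c$-optimal transport from $\sigma$ to $\nu$, with the common mass left in place, is a 1-Lipschitz retraction onto $K$. It is the reflection map of a convex mirror.

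- **Regularity and rigidity (Theorem 4.2).** For uniform targets of positive measure, the mirror is real-analytic and the reflection is a bi-Lipschitz diffeomorphism from $S^n\setminus K$ onto the interior of $K$. It strictly decreases all distances in $S^n\setminus K$ unless $K$ contains antipodal points.

- **A Euclidean retraction theorem (Theorem 4.3).** Every proper closed convex set $C\subset\mathbb R^n$, $n\ge2$, with asymptotic volume ratio $a>0$ admits a 1-Lipschitz retraction sending $dz$ to $a^{-1}\mathbf 1_C\,dz$. This extends to such sets the folding of space onto a half-space or a Weyl chamber.

- **Consequences (Section 5).** We recover Caffarelli's Gaussian theorem and obtain a dimension-free Wasserstein estimate for a class of exact reflector samplers. We also find the sharp $n$-energy extension constant of the sets $C$ above, and prove a Bishop–Gromov inequality for unions and intersections of balls.

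The existence of some contraction from $\sigma$ to the uniform measure on $K$ already follows from [3], by first folding the sphere onto a hemisphere. What is new here is that the contraction is an optimal map and that it fixes $K$. To our knowledge, this is the first non-perturbative contraction theorem for optimal maps onto general convex subsets of the sphere. We do not recover the hemisphere theorem of [3].

The proof adapts the convex envelope method of Alvarez, Lasry and Lions [1]. We show that passing to the convex hull of a mirror preserves a lower bound on the Jacobian, while the reflected rays stay in $K$. Conservation of energy then replaces a comparison principle.

Section 2 describes the optical system and proves a stability lemma. Section 3 constructs the convex reflector and its dual. Section 4 contains the main theorems, Section 5 their applications, and Section 6 concludes. The standard results that we use are stated in Appendix A.

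## 2 Reflector-induced transport with direct light

This section fixes the notation and introduces a class of reflectors that is closed under limits. Throughout, $n\ge1$ and $m=n+1$. *Homogeneous* means positively homogeneous of degree one. For $p\ne0$, let $R_p=I-2p\otimes p/|p|^2$ be the reflection across $p^\perp$.

### 2.1 The reflection map

Let $u:\mathbb R^m\to[0,\infty)$ be homogeneous. We regard $\{u=1\}$ as a mirror with polar radius $\rho=1/u$. Suppose that $u(X)>0$ and that $u$ is differentiable at $X$. Then $p=Du(X)$ satisfies $p\cdot X=u(X)$, and the law of reflection reads
$$T_uX=R_pX=X-r_u(X)\,p,\qquad r_u=\frac{2u}{|Du|^2}.\tag{2.1}$$
If $u(X)=0$, the ray misses the mirror and we put $T_uX=X$.

The map $T_u$ is homogeneous and preserves norms. By polar coordinates, statements about the image of $\sigma$ under $T_u$ are equivalent to the corresponding statements for Lebesgue measure on cones. We use this without comment.

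From (2.1) we obtain, on $\{u>0\}$,
$$D\log u=\frac{2(X-T_uX)}{|X-T_uX|^2},\qquad u\,r_u=\tfrac12|X-T_uX|^2=(T_uX-X)\cdot T_uX.\tag{2.2}$$
The derivative of $p\mapsto p/|p|^2$ is $R_p/|p|^2$. Hence, where $u$ is twice differentiable,
$$DT_u=R_pA_u,\qquad A_u:=I-r_u\,D^2u.\tag{2.3}$$
When $A_u\ge0$, the bound $\|DT_u\|\le1$ is therefore equivalent to $D^2u\ge0$.

### 2.2 Admissible targets and stability

**Definition 2.1 (Admissible target).** Let $0\le k\le n$. Let $\Gamma\subset\mathbb R^m$ be a closed convex cone of dimension $k+1$ that is not a linear subspace, and put $K=\Gamma\cap S^n$. An *admissible target* is a probability measure
$$d\nu=\text{const}\cdot h^{n-k}\,d\mathcal H^k|_K,$$
where $h$ is positive, concave and homogeneous on the relative interior of $\Gamma$. For $k=n$ this means $\nu=\sigma|_K/\sigma(K)$.

For smooth $h$ and $1\le k<n$, the $n$-dimensional Bakry–Émery tensor of $\nu$ is $(k-1)g-(n-k)\nabla^2h/h$, where $g$ is the round metric. Concavity of $h$ means $\nabla^2h+hg\le0$. So admissibility expresses the curvature-dimension condition $CD(n-1,n)$, just as Caffarelli's hypothesis expresses $CD(1,\infty)$.

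We write $U=\mathbb R^m\setminus\Gamma$. This set is connected, since it is star-shaped about $-e$ for any $e\in\Gamma$ with $-e\notin\Gamma$. The incident and reflected light are the measures
$$\mu_I=\sigma|_{S^n\setminus K},\qquad \mu_O=\nu-\sigma|_K.\tag{2.4}$$
If $k<n$, these are simply $\sigma$ and $\nu$.

**Definition 2.2 (Contracting reflector).** A *contracting reflector* is a convex homogeneous function $u:\mathbb R^m\to[0,\infty)$, not identically zero and of class $C^1$ on $\{u>0\}$, with the following two properties.

- **(R1)** The map $T_u$ is 1-Lipschitz on $\mathbb R^m$ and takes values in $\{u=0\}$.
- **(R2)** Whenever $u(X)>0$ and $u(X')>0$, we have $u(X)\,r_u(X')\le(T_uX-X)\cdot T_uX'$.

**Lemma 2.1 (Stability).** *Let $u_j$ be contracting reflectors such that $(T_{u_j})_\sharp\sigma$ converges weakly to an admissible target $\nu$ with cone $\Gamma$. Then there is a contracting reflector $u$ with $\{u=0\}=\Gamma$ and $(T_u)_\sharp\sigma=\nu$. Along a subsequence, $T_{u_j}\to T_u$ locally uniformly.*

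*Proof.* Multiplying $u_j$ by a constant affects neither $T_j=T_{u_j}$ nor (R2). So we may assume $\max_{S^n}u_j=1$, which makes $u_j$ 1-Lipschitz. Along a subsequence, $u_j\to u\not\equiv0$ and $T_j\to T$ locally uniformly.

The limit $T$ is homogeneous, norm-preserving and 1-Lipschitz. It satisfies $T\circ T=T$ and $T_\sharp\sigma=\nu$. Thus $T(S^n)=\operatorname{supp}\nu=K$, and the fixed point set of $T$ is $\Gamma$. Since $|Du_j|\le1$, (2.1) gives $2u_j(X)\le|X-T_jX|$. Hence $u=0$ on $\Gamma$.

On a compact subset of $U$, the quantity $|X-T_jX|$ is bounded away from zero for large $j$. So $u_j>0$ there, and (2.2) shows that $Du_j$ converges uniformly. Therefore $u\in C^1(U)$ and
$$Du=\frac{2u\,(X-TX)}{|X-TX|^2}\quad\text{in }U.\tag{2.5}$$
By Gronwall's inequality, the zero set of $u$ in $U$ is open as well as closed. Since $U$ is connected and $u\not\equiv0$, we have $u>0$ in $U$. Now (2.5) gives $T=T_u$, and (R2) passes to the limit. ∎

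## 3 Construction of the convex reflector

In this section $\Gamma\neq\mathbb R^m$ has nonempty interior, so that $a=\sigma(K)\in(0,\frac12]$. To avoid the singularity of the cost, we first aim the light at a compact set $L\subset\operatorname{int}K$ of positive measure. Put
$$\vartheta=\frac{\sigma(L)}{1-a}\in(0,1].$$

### 3.1 Supporting paraboloids

The cost $c$ is continuous on $\overline{S^n\setminus K}\times L$. By (A1), there are $\psi\in C(L)$ and a coupling of $\mu_I$ and $\vartheta^{-1}\sigma|_L$ that is concentrated on the pairs $(x,y)$ for which $y$ minimizes $c(x,\cdot)-\psi$. Set $b=e^{-\psi}$ and
$$w(X)=\min_{y\in L}\,b(y)\,(|X|-X\cdot y),\qquad X\in\mathbb R^m.$$
The mirror $\{w=1\}$ is an envelope of confocal paraboloids.

The function $w$ is continuous, nonnegative and homogeneous. It is locally semiconcave away from the origin, and $w(X)\ge c_0|X|$ on $\overline U$ for some $c_0>0$. If $X\neq0$ and $y$ is a minimizer, then for all $\xi$,
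$$w(X+\xi)\le w(X)+b(y)\Big(\frac X{|X|}-y\Big)\cdot\xi+\frac{b(y)}{2|X|}|\xi|^2.\tag{3.1}$$

**Lemma 3.1.** *If $w$ is differentiable at $X\in U$, then $T_wX\in\operatorname{int}\Gamma$. Almost everywhere in $U$, we have $A_w\ge0$ and $\det A_w\ge\vartheta$.*

*Proof.* At a point of differentiability, (3.1) gives $Dw=b(y)(X/|X|-y)$ for every minimizer $y$. It follows that $r_w=|X|/b(y)$ and $T_wX=|X|y\in\operatorname{int}\Gamma$. In particular, $T_w$ induces the coupling above. Hence
$$|\{X\in U:T_wX\in B\}|\le\vartheta^{-1}|B|\quad\text{for Borel }B\subset\mathbb R^m.\tag{3.2}$$

Let $w$ be twice differentiable at $X\in U$ in the sense of (A2). By (3.1), $D^2w\le r_w^{-1}I$, that is, $A_w\ge0$. By (2.3), almost every point of the ball $B_s(X)$ is sent into an $o(s)$-neighborhood of $T_wX+R_pA_wB_s(0)$, where $p=Dw(X)$. This neighborhood has volume $(\det A_w+o(1))|B_s|$. Applying (3.2) and letting $s\to0$ gives $\det A_w\ge\vartheta$. ∎

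### 3.2 The convex envelope

We now open the mirror in the directions of $K$ and take the convex hull. Define
$$u(X)=\inf\Big\{\sum_{i=1}^Nw(X_i):\ X=Z+\sum_{i=1}^NX_i,\quad N\ge0,\ X_i\in U,\ Z\in\Gamma\Big\}.\tag{3.3}$$
This function is convex and homogeneous. It vanishes on $\Gamma$ and satisfies $0\le u\le w$.

**Lemma 3.2 (Contact points).** *For $X\in U$, the infimum in (3.3) is attained, $u(X)>0$, and $u$ is differentiable at $X$. For a minimizing decomposition, $w$ is differentiable at each $X_i$, and*
$$Dw(X_i)=Du(X),\qquad r_u(X)=\sum_ir_w(X_i),\qquad T_uX=Z+\sum_iT_wX_i\in\operatorname{int}\Gamma.\tag{3.4}$$
*Moreover, $u\in C^{1,1}_{\rm loc}(U)$.*

*Proof.* Apply Carathéodory's theorem for cones to the vectors $(X_i,w(X_i))\in\mathbb R^{m+1}$. It shows that $N\le m+1$ suffices. Since $w\ge c_0|\cdot|$ on $U$, a minimizing sequence of such decompositions has a convergent subsequence. Any limit point $X_i$ that lies in $\Gamma$ can be absorbed into $Z$ without increasing the sum. Thus the infimum is attained. As $X\notin\Gamma$, we have $N\ge1$ and $u(X)>0$.

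Let $p$ be a subgradient of $u$ at $X$. Then $p\cdot X=u(X)$, and $p\cdot Y\le u(Y)\le w(Y)$ for all $Y$. Consequently
$$u(X)=p\cdot Z+\sum_ip\cdot X_i\le0+\sum_iw(X_i)=u(X).$$
So $p\cdot Z=0$, and the linear function $Y\mapsto p\cdot Y$ touches $w$ from below at each $X_i$. Together with (3.1), this shows that $w$ is differentiable at $X_i$ with gradient $p$. In particular $p$ is unique, and $u$ is differentiable at $X$.

The formula for $r_u$ is now immediate. The formula for $T_uX$ follows from the linearity of $R_p$ and from $R_pZ=Z$. The sum lies in $\operatorname{int}\Gamma$ by Lemma 3.1 and the convexity of $\Gamma$.

Finally, put $s=\sum_i|X_i|\ge\operatorname{dist}(X,\Gamma)$. By subadditivity and (3.1),
$$u(X+\xi)\le\sum_iw\Big(X_i+\frac{|X_i|}{s}\xi\Big)\le u(X)+p\cdot\xi+\frac{\max b}{2s}|\xi|^2.$$
Thus $u$ is convex and locally semiconcave in $U$, and so it is of class $C^{1,1}_{\rm loc}$. ∎

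The next lemma is the main step. It uses the additivity of $r_u$ in (3.4) to bound $A_u$ from below by averages of matrices $A_w$.

**Lemma 3.3 (Jacobian of the envelope).** *Almost everywhere in $U$,*
$$\det A_u\ge\vartheta,\qquad\vartheta I\le A_u\le I.$$

*Proof.* Let $u$ be twice differentiable at $X\in U$, with gradient $p$ and Hessian $H$. Fix a minimizing decomposition of $X$ and a number $\varepsilon>0$. Writing $\xi=\sum_i\xi_i$, consider
$$\Psi(\xi_1,\dots,\xi_N)=\sum_iw(X_i+\xi_i)-u(X)-p\cdot\xi-\tfrac12\,\xi\cdot H\xi+\varepsilon\sum_i|\xi_i|^2.$$
Near the origin, $\Psi$ is semiconcave and $\sum_iw(X_i+\xi_i)\ge u(X+\xi)$. By the Taylor expansion of $u$, the origin is a strict local minimum of $\Psi$.

Jensen's lemma (A3) gives points $X_i'=X_i+\xi_i$, arbitrarily close to $X_i$, with two properties. First, $w$ is twice differentiable at each $X_i'$ and satisfies the inequalities of Lemma 3.1 there. Second, $D^2\Psi(\xi_1,\dots,\xi_N)\ge0$. Put
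$$r'=\sum_ir_w(X_i'),\qquad\lambda_i=r_w(X_i')/r'.$$
Evaluating $D^2\Psi$ on the vectors $(\lambda_1\eta,\dots,\lambda_N\eta)$ gives
$$H\le\sum_i\lambda_i^2\,D^2w(X_i')+2\varepsilon I.$$
Since $r'\lambda_i^2=\lambda_i\,r_w(X_i')$, this is equivalent to
$$(1+2\varepsilon r')I-r'H\ \ge\ \sum_i\lambda_iA_w(X_i').\tag{3.5}$$
On nonnegative symmetric matrices, $\det^{1/m}$ is concave and monotone. So the left side of (3.5) is nonnegative and has determinant at least $\vartheta$.

Let $X_i'\to X_i$. By (A2) and (3.4), $r'\to r_u(X)$. Letting $\varepsilon\to0$, we obtain $A_u(X)\ge0$ and $\det A_u(X)\ge\vartheta$. Convexity gives $A_u\le I$. Every eigenvalue of $A_u$ is then at least the determinant. ∎

### 3.3 Inverse transport and the dual reflector

**Proposition 3.4.** *The function (3.3) is a contracting reflector with zero set $\Gamma$. The map $T=T_u$ satisfies*
$$T_\sharp\sigma\le(1+\vartheta^{-1})\,\sigma|_K,\qquad|TX-TX'|\ge\vartheta|X-X'|\quad(X,X'\in\overline U).\tag{3.6}$$

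*Proof.* *Step 1: contraction.* Let $X\in U$ and $p=Du(X)$. Since $p\cdot Z\le0$ for $Z\in\Gamma$,
$$|TX-X|=2\,p\cdot X/|p|\le2\operatorname{dist}(X,\Gamma).$$
So $T$ is continuous on $\mathbb R^m$. It is the identity on $\Gamma$, and it is locally 1-Lipschitz in $U$ by (2.3) and Lemma 3.3. A segment meets $\Gamma$ in a possibly empty subsegment. Hence $T$ is 1-Lipschitz, and (R1) follows from (3.4).

*Step 2: inversion.* Fix $X_0\in U$ and put $p_0=Du(X_0)$. Almost everywhere in a small ball about $X_0$,
$$\xi\cdot R_{p_0}DT\,\xi\ge\big(\vartheta-\|R_p-R_{p_0}\|\big)|\xi|^2\ge\tfrac\vartheta2|\xi|^2.$$
Thus $R_{p_0}T$ is strongly monotone in this ball. So $T$ is locally bi-Lipschitz in $U$, and it is open there by invariance of domain.

The map $T:U\to\operatorname{int}\Gamma$ is proper, because $T$ is continuous, preserves norms and fixes $\partial\Gamma$. It is therefore a covering map. Since $U$ is connected and $\operatorname{int}\Gamma$ is convex, it is a homeomorphism.

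Its inverse $S$ is locally Lipschitz, with $DS=A_u^{-1}R_p$ almost everywhere. So $\|DS\|\le\vartheta^{-1}$ and $|\det DS|\le\vartheta^{-1}$. The first bound and the convexity of $\operatorname{int}\Gamma$ give the distance estimate in (3.6). The second gives $T_\sharp\mu_I\le\vartheta^{-1}\sigma|_K$. Adding the direct light $\sigma|_K$ proves the measure estimate.

*Step 3: concavity of the dual reflector.* For $Y\in\operatorname{int}\Gamma$, put $X=S(Y)$, $p=Du(X)$ and
$$q(Y)=-\frac{2p}{|p|^2},\qquad v(Y)=q(Y)\cdot Y=r_u(X).$$
The field $q$ is locally Lipschitz, and almost everywhere
$$Dq=-\frac2{|p|^2}\,R_p\,D^2u\,A_u^{-1}R_p.$$
The nonnegative matrices $D^2u$ and $A_u^{-1}$ commute, so $Dq$ is symmetric and nonpositive. Also $Dq\,Y=0$, because $R_pY=X$ and $D^2u\,X=0$. Hence $Dv=q$, and $v$ is concave. In particular,
$$v(Y')\le v(Y)+q(Y)\cdot(Y'-Y)=q(Y)\cdot Y'.$$
Take $Y'=TX'$ and multiply by $u(X)$. Since $u(X)q(Y)=TX-X$, this is (R2). ∎

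## 4 Contraction theorems

We now pass to the limit in the construction and identify the resulting map. We then study its regularity and derive the Euclidean statement.

### 4.1 Optimal transport on the sphere

**Theorem 4.1 (Contraction).** *Let $\nu$ be an admissible target on $K=\Gamma\cap S^n$. There is a convex homogeneous function $u\ge0$, vanishing exactly on $\Gamma$ and of class $C^{1,1}_{\rm loc}$ outside $\Gamma$, whose reflection map $T=T_u$ has the following properties.*

1. *$T$ maps $S^n$ onto $K$, fixes $K$ pointwise, and satisfies $T_\sharp\sigma=\nu$.*
2. *$T$ is 1-Lipschitz on $\mathbb R^{n+1}$. In particular, $d_{S^n}(Tx,Tx')\le d_{S^n}(x,x')$ for all $x,x'\in S^n$.*
3. *$T$ induces the unique $c$-optimal coupling of the measures $\mu_I$ and $\mu_O$ in (2.4). More precisely, every coupling $\pi$ of these measures has finite cost, and*
$$\int c\,d\pi-\int c(x,Tx)\,d\mu_I\ \ge\ \frac14\int|y-Tx|^2\,d\pi(x,y).\tag{4.1}$$

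*The function $u$ is unique up to a positive factor.*

*Proof.* *Step 1: the case $k=n$.* Choose compact sets $L_j\subset\operatorname{int}K$ with $\sigma(L_j)\to a$. Let $u_j$ be the corresponding reflectors from Proposition 3.4. Then $\vartheta_j\to\theta:=a/(1-a)$, and
$$(T_{u_j})_\sharp\sigma\le a(1+\vartheta_j^{-1})\,\nu.$$
The factor on the right tends to one, and both measures have mass one. So $(T_{u_j})_\sharp\sigma\to\nu$, and Lemma 2.1 gives a contracting reflector for $\nu$. From (3.6) we also get
$$|TX-TX'|\ge\theta|X-X'|\qquad(X,X'\in\overline U).\tag{4.2}$$

*Step 2: the case $k<n$.* Let $E$ be the linear span of $\Gamma$. Let $\Gamma_\varepsilon$ be the closure of
$$\{z+\zeta:\ z\in\operatorname{relint}\Gamma,\ \zeta\in E^\perp,\ |\zeta|\le\varepsilon h(z)\}.$$
This is a convex cone with nonempty interior, different from $\mathbb R^m$. Let $f\in C(S^n)$, extended to be constant on rays. Concavity gives $h(z)\le\text{const}\cdot|z|$. Rescaling $\zeta$ and using dominated convergence, we find
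$$\varepsilon^{k-n}\int_{\Gamma_\varepsilon}fe^{-|X|^2}dX\longrightarrow|B_1^{n-k}|\int_\Gamma f\,h^{n-k}e^{-|z|^2}dz.$$
So the uniform probability measures on $\Gamma_\varepsilon\cap S^n$ converge weakly to $\nu$. Step 1 and Lemma 2.1 again give a contracting reflector for $\nu$.

In both cases, assertions 1 and 2 follow, and (2.5) shows that $u\in C^{1,1}_{\rm loc}(U)$.

*Step 3: integrability.* Let $\delta(x)=\operatorname{dist}(x,\Gamma)$. Steiner's formula for $\Gamma\cap\overline{B_1}$ gives $\sigma\{0<\delta<t\}=O(t)$. Hence $\log\delta\in L^1(\mu_I)$. For $y\in K$ we have $\delta(x)^2/2\le1-x\cdot y\le2$, so every coupling has finite cost.

For $x\in S^n\setminus K$, write $x=P+\delta(x)\xi$, where $P$ is the nearest point of $\Gamma$. The point $P+t\xi$ is at distance $t$ from $\Gamma$, so (2.2) gives $|D\log u(P+t\xi)|\le2/t$. Integrating over $\delta(x)\le t\le1$ yields
$$u(x)\ge\delta(x)^2\,\min\{u(X):|X|\le2,\ \operatorname{dist}(X,\Gamma)\ge1\}.$$
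Thus $\log u\in L^1(\mu_I)$.

*Step 4: optimality.* For $y\in K$, define
$$v(y)=\inf_{X\in U}\frac{(TX-X)\cdot y}{u(X)}.$$
This function is upper semicontinuous. It is nonnegative because $Du(X)\cdot y\le u(y)=0$. By (R2) and (2.2), $v(Tx)=r_u(x)$. Therefore, for $x\in S^n\setminus K$ and $y\in K$,
$$u(x)v(Tx)=1-x\cdot Tx,\qquad 1-x\cdot y-u(x)v(y)\ge1-Tx\cdot y=\tfrac12|y-Tx|^2.\tag{4.3}$$
Since $T_\sharp\mu_I=\mu_O$, the first identity and Step 3 show that $\log v\in L^1(\mu_O)$. Using $-\log t\ge1-t$ and $1-x\cdot y\le2$, we obtain
$$c(x,y)-\log u(x)-\log v(y)\ \ge\ 1-\frac{u(x)v(y)}{1-x\cdot y}\ \ge\ \frac14|y-Tx|^2,$$
with equality throughout when $y=Tx$. Integration proves (4.1).

Finally, (4.1) and continuity determine $T$. Then (2.2) determines $D\log u$ on the connected set $U$. ∎

**Remark 4.1.** For a one-point target, the mirror is a paraboloid. For a hemisphere, it is a hyperplane and $T$ is the fold across the equator.

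**Remark 4.2.** When $k=n$, no transport from $\sigma$ to $\nu$ that is injective outside a null set can be Lipschitz. Such a map would have degree zero, so almost every point of $K$ would have an even number of preimages. This excludes the quadratic-cost optimal map. The direct light supplies the second preimage.

### 4.2 Regularity and rigidity

The cost $-c$ satisfies the strict Ma–Trudinger–Wang condition [14]. Changing the sign of a cost changes the sign of this curvature, so the usual regularity theory does not apply to $c$. Here convexity of the mirror makes the equation uniformly elliptic.

**Theorem 4.2 (Regularity and rigidity).** *In Theorem 4.1, suppose that $k=n$. Put $a=\sigma(K)$ and $\theta=a/(1-a)$.*

1. *The function $u$ is real-analytic in $U$ and satisfies*
$$\det\Big(I-\frac{2u\,D^2u}{|Du|^2}\Big)=\theta.\tag{4.4}$$
*The map $T:U\to\operatorname{int}\Gamma$ is an analytic diffeomorphism, and*
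$$\theta|X-X'|\le|TX-TX'|\le|X-X'|\qquad(X,X'\in U).$$
2. *Suppose that $|Tx-Tx'|=|x-x'|$ for two distinct points $x,x'\in S^n\setminus K$. Then $K$ contains antipodal points $\pm e$ on a great circle through $x$ and $x'$. Moreover, $T(X+te)=TX+te$ for all $X\in\mathbb R^m$ and $t\in\mathbb R$.*

*Proof.* By (4.2), $T$ is bi-Lipschitz on $U$. So $T(U)$ is an open subset of $\operatorname{int}\Gamma$. It is relatively closed because $T$ preserves norms and fixes $\partial\Gamma$. Hence $T(U)=\operatorname{int}\Gamma$. Since $\mu_O=\theta^{-1}\sigma|_K$, the area formula gives $|\det A_u|=\theta$ almost everywhere.

By (R2),
$$r_u(X')\,u(X)\le|X||X'|-X\cdot TX'\qquad(X,X'\in U),$$
with equality at $X=X'$. Comparing Hessians in $X$ gives $A_u\ge0$. Convexity gives $A_u\le I$. Thus (4.4) and $\theta I\le A_u\le I$ hold almost everywhere.

Let $\mathcal B$ be the compact set of symmetric matrices $B$ with $\det B=1$ and $\theta I\le B\le\theta^{-1}I$. The arithmetic–geometric mean inequality gives $\operatorname{tr}(BA_u)\ge m\theta^{1/m}$ for $B\in\mathcal B$. Equality holds for $B=\theta^{1/m}A_u^{-1}\in\mathcal B$. Consequently
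$$\max_{B\in\mathcal B}\Big\{\operatorname{tr}(B\,D^2u)-\frac{\operatorname{tr}B-m\theta^{1/m}}{r_u(X)}\Big\}=0\quad\text{a.e. in }U.$$
Regard $1/r_u$ as a given locally Lipschitz function. By (A4), $u\in C^{2,\alpha}_{\rm loc}(U)$. Equation (4.4) is analytic and elliptic along $u$, so (A4) also gives analyticity. This proves assertion 1.

Now let $x,x'$ be as in assertion 2. They are not antipodal, since $\operatorname{int}\Gamma$ contains no pair of opposite vectors. Let $\Pi$ be the plane they span, and put $\xi=x'-x$.

The 1-Lipschitz map $T$ is an isometry on the segment $[x,x']$. On an initial piece of this segment we therefore have $|A_u\xi|=|\xi|$, which forces $D^2u\,\xi=0$. So $Du$ equals a constant $p$ on that piece. By homogeneity, $u(X)=p\cdot X$ on an open subset of $\Pi\setminus\Gamma$.

Suppose that $\Pi\cap\Gamma$ contains no line. Then $\Pi\setminus\Gamma$ is connected, and analyticity gives $u(X)=p\cdot X$ on all of it. Since $u>0$ there, the line $\Pi\cap p^\perp$ lies in $\Gamma$, a contradiction. Thus $\pm e\in\Gamma$ for some unit vector $e\in\Pi$. Subadditivity and $u(\pm e)=0$ give $u(X+te)=u(X)$. The formula for $T$ follows from (2.1). ∎

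Assertion 2 is the counterpart, for this transport, of the two-point splitting asked about in [5, Section 4].

### 4.3 Unbounded convex sets

The *asymptotic volume ratio* of a nonempty closed convex set $C\subset\mathbb R^n$ is
$$a=\lim_{t\to\infty}\frac{|C\cap B_t|}{|B_t|}.$$
For $z_0\in C$, the sets $(C-z_0)/t$ decrease to the recession cone $C_\infty$. So $a$ is the normalized solid angle of $C_\infty$.

**Theorem 4.3 (Retraction).** *Let $n\ge2$, and let $C\subsetneq\mathbb R^n$ be closed and convex with asymptotic volume ratio $a>0$. There is a 1-Lipschitz map $G:\mathbb R^n\to C$ such that*
$$G|_C=\mathrm{id},\qquad G_\sharp(dz)=a^{-1}\mathbf 1_C\,dz.$$
*It maps $\mathbb R^n\setminus C$ homeomorphically onto $\operatorname{int}C$, with a $\frac{1-a}{a}$-Lipschitz inverse. No 1-Lipschitz map sends $dz$ to $\Lambda\mathbf 1_C\,dz$ with $\Lambda<a^{-1}$.*

*Proof.* Write $C=\bigcap_{i\ge1}\{z\cdot\xi_i\le b_i\}$ with $|\xi_i|=1$. Then $C_\infty=\bigcap_i\{z\cdot\xi_i\le0\}$. Choose $t_j\ge j(1+\max_{i\le j}|b_i|)$, and let $e$ be the last basis vector of $\mathbb R^{n+1}$. Define
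$$\Gamma_j=\{(z,s):z\cdot\xi_i\le b_is/t_j\ \text{ for }i\le j\},\qquad C_j=\Gamma_j-t_je.$$
Note that $|b_is/t_j|\le|s|/j$ for $i\le j$. So the indicator of $\Gamma_j$ converges to that of $C_\infty\times\mathbb R$ at every point off the boundary of the latter set. In the same way, the indicator of $C_j$ converges to that of $C\times\mathbb R$ off $\partial C\times\mathbb R$. The normalized solid angle of a cone equals its standard Gaussian measure. Hence $a_j:=\sigma(\Gamma_j\cap S^n)\to a$.

For large $j$, let $T_j$ be the map of Theorem 4.1 for $\Gamma_j$, and put
$$F_j(X)=T_j(X+t_je)-t_je.$$
Each $F_j$ is a 1-Lipschitz retraction onto $C_j$ that sends $dX$ to $a_j^{-1}\mathbf 1_{C_j}dX$. These maps eventually have a common fixed point. So a subsequence converges locally uniformly to a 1-Lipschitz map $F$, which fixes $C\times\mathbb R$.

Since $T_j$ preserves norms,
$$|F_j(X)|^2+2t_j\,F_j(X)\cdot e=|X|^2+2t_j\,X\cdot e.$$
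Dividing by $t_j$ and passing to the limit shows that $F$ preserves the last coordinate. As $F$ is 1-Lipschitz, it must have the form $F(z,s)=(G(z),s)$.

We check that no mass is lost in the limit. Fix a segment joining an interior point of $C\times\mathbb R$ to an exterior point. For large $j$, choose $P_j\in\partial C_j$ on this segment. By (4.2), and trivially when $X\in C_j$,
$$|F_j(X)-P_j|\ge\frac{a_j}{1-a_j}\,|X-P_j|\qquad(X\in\mathbb R^{n+1}).$$
So for $\varphi\in C_c(\mathbb R^{n+1})$, the functions $\varphi\circ F_j$ are supported in one ball. It follows that $\int\varphi\circ F=a^{-1}\int_{C\times\mathbb R}\varphi$. This proves the formula for $G_\sharp(dz)$, and continuity then gives $G(\mathbb R^n)\subset C$.

The bound (4.2) passes to the limit and gives $|Gz-Gz'|\ge\frac a{1-a}|z-z'|$ outside $C$. Thus $G(\mathbb R^n\setminus C)$ is an open subset of $\operatorname{int}C$. It is relatively closed because $G$ is proper and fixes $\partial C$. So it equals $\operatorname{int}C$.

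Finally, if a 1-Lipschitz map $G'$ sends $dz$ to $\Lambda\mathbf 1_C\,dz$, then $|B_t|\le\Lambda|C\cap B_t(G'(0))|$. Letting $t\to\infty$ gives $\Lambda a\ge1$. ∎

## 5 Applications

We first return to sampling and to the Gaussian limit. The later applications use the fact that our maps fix the target.

### 5.1 Reflector sampling and the Gaussian limit

Let $1\le k\le n$, and view $S^k$ as a great subsphere of $S^n$. We pass to Euclidean targets by the central projection $Q(y)=(y_1,\dots,y_k)/y_{k+1}$.

**Corollary 5.1 (Wasserstein estimate).** *Let $\Omega\subset B_\varrho(0)\subset\mathbb R^k$ be nonempty, open and convex, and let $h:\Omega\to(0,\infty)$ be concave. Let $\mu_t$ be the probability measure on $\Omega$ with density proportional to*
$$h(z)^{n-k}(1+|z|^2)^{-(n+1)/2}.\tag{5.1}$$
*Then $\mu_t=Q_\sharp\nu$ for an admissible target $\nu$. The corresponding map $T$ satisfies*
$$W_p\big((Q\circ T)_\sharp\alpha,\mu_t\big)\le(1+\varrho^2)\,W_p(\alpha,\sigma)$$
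*for every probability measure $\alpha$ on $S^n$ and every $p\ge1$.*

*Proof.* The function $(z,s)\mapsto s\,h(z/s)$ is concave and homogeneous on the cone over $\Omega\times\{1\}$. On $S^k$ we have $y_{k+1}=(1+|Qy|^2)^{-1/2}$ and $d\mathcal H^k=y_{k+1}^{k+1}dz$. This gives (5.1). The set $K$ is geodesically convex and $\|DQ\|\le1+\varrho^2$ on it. So $Q\circ T$ is $(1+\varrho^2)$-Lipschitz, and we push forward an optimal coupling of $\alpha$ and $\sigma$. ∎

The next statement is Caffarelli's theorem [6]. Its proof shows that the Brenier map itself is a limit of our reflection maps.

**Corollary 5.2 (Gaussian limit).** *Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. Let $\mu=e^{-V}\gamma_k$ be a probability measure, with $V:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ convex. Then the Brenier map from $\gamma_k$ to $\mu$ is 1-Lipschitz.*

*Proof.* Assume first that $\{V<\infty\}$ is bounded. For large $n$, apply the construction of Corollary 5.1 to
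$$h_n(z)=1-\frac{V(\sqrt n\,z)}{n-k}$$
on the interior of $\{h_n>0\}$. Let $\nu_n$ and $T_n$ be the resulting target and map. By (5.1) and dominated convergence, the law of $\sqrt n\,(y_1,\dots,y_k)$ under $\nu_n$ converges to $\mu$.

By uniqueness in Theorem 4.1, $T_n$ is invariant under the orthogonal maps that fix $\mathbb R^{k+1}$. So $T_nx$ depends only on $(\xi,s)=\sqrt n\,(x_1,\dots,x_{k+1})\in\mathbb R^k\times\mathbb R$. Let $F_n(\xi,s)$ be $\sqrt n$ times the first $k$ coordinates of $T_nx$.

The maps $F_n$ are uniformly bounded, and they are $(1+o(1))$-Lipschitz on each fixed ball. A subsequence converges locally uniformly to a 1-Lipschitz map $F:\mathbb R^{k+1}\to\mathbb R^k$. The law of $(\xi,s)$ under $\sigma$ tends to $\gamma_{k+1}$, so $F_\sharp\gamma_{k+1}=\mu$.

For $y\in\operatorname{supp}\nu_n$, put $\eta=\sqrt n\,(y_1,\dots,y_k)$. For bounded $(\xi,s)$,
$$c(x,y)=\log\Big(1-\frac s{\sqrt n}\Big)-\frac{\xi\cdot\eta}n+O(n^{-3/2}).$$
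By (4.3), the graph of $T_n$ over the complement of its target is $c$-cyclically monotone. The first term above cancels in each cyclic inequality. Hence the set of all pairs $(\xi,F(\xi,s))$ is cyclically monotone.

By Rockafellar's theorem, this set lies in the subdifferential of a convex function $\phi$. So $F(\xi,s)=\nabla\phi(\xi)$ for almost every $\xi$ and all $s$. Thus $\nabla\phi$ is the Brenier map, and it is 1-Lipschitz.

For general $V$, condition $\mu$ on larger and larger balls. By tightness, the resulting 1-Lipschitz gradients are bounded at the origin. A subsequential limit is the gradient of a convex function and sends $\gamma_k$ to $\mu$. ∎

### 5.2 Sharp Sobolev extension

**Corollary 5.3 (Even reflection).** *Let $C$, $a$ and $G$ be as in Theorem 4.3. For every locally Lipschitz $f:C\to\mathbb R$, the function $Ef=f\circ G$ extends $f$. For all $1\le p<\infty$,*
$$\int_{\mathbb R^n}|Ef|^p=\frac1a\int_C|f|^p,\qquad\int_{\mathbb R^n}|\nabla Ef|^p\le\frac1a\int_C|\nabla f|^p.$$
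*For $p=n$ and every such $C$, no choice of extensions in $W^{1,n}_{\rm loc}(\mathbb R^n)$, linear or not, satisfies the gradient inequality with a smaller constant.*

*Proof.* Preimages of null sets under $G$ are null. So $|\nabla Ef|\le|\nabla f|\circ G$ almost everywhere, and both formulas follow from Theorem 4.3.

For sharpness, assume $0\in C$ and put $\omega=\mathcal H^{n-1}(S^{n-1})$. Use the coordinates $(t,z/|z|)\in\mathbb R\times S^{n-1}$, where $t=\log|z|$. They preserve the $n$-energy. Let $f_\ell$ equal $1$ for $t\le\ell$, equal $0$ for $t\ge2\ell$, and be affine in $t$ in between. As $\ell\to\infty$,
$$\int_C|\nabla f_\ell|^n=(a+o(1))\,\omega\,\ell^{1-n}.$$

Suppose that $g_\ell$ extends $f_\ell|_C$ with at most $\Lambda$ times this energy. Then its energy tends to zero. Since $C_\infty\subset C$, it equals $1$ on at least a fraction $a$ of the slab $[\ell-1,\ell]\times S^{n-1}$. Similarly, it equals $0$ on at least a fraction $a$ of $[2\ell,2\ell+1]\times S^{n-1}$. By the Poincaré inequality, its means over these slabs are $1+o(1)$ and $o(1)$.

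So the spherical mean of $g_\ell$ changes by at least $1-o(1)$ on an interval of length $\ell+2$. Hölder's inequality gives
$$\int_{\mathbb R^n}|\nabla g_\ell|^n\ge(1-o(1))\,\omega\,(\ell+2)^{1-n}.$$
Hence $\Lambda\ge1/a$. ∎

For $n=p=2$, this constant is closely related to the Fredholm eigenvalue of $\partial C$. Sharp planar results on that eigenvalue were obtained by quasiconformal methods, in particular by Krushkal for unbounded convex domains; see [13] and the references there.

### 5.3 Volume and eigenvalue comparison

**Corollary 5.4.** *Let $n\ge2$. Let $K\subsetneq S^n$ be closed and convex with $\sigma(K)>0$, and let $C$ and $a$ be as in Theorem 4.3.*

1. *If a Borel set $D\subset S^n$ is formed by unions and intersections of balls centered in $K$, then $\sigma(D\cap K)\ge\sigma(D)\,\sigma(K)$.*
2. *If a Borel set $D\subset\mathbb R^n$ is formed by unions and intersections of balls centered in $C$, then $|D\cap C|\ge a|D|$.*
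3. *With $\theta=\sigma(K)/(1-\sigma(K))$, the Neumann eigenvalues satisfy*
$$\theta^2\lambda_j(K)\le\lambda_j(S^n\setminus K)\le\lambda_j(K)\qquad(j\ge1).$$

*Proof.* A 1-Lipschitz map sends every ball centered at a fixed point into itself. So $D\subset T^{-1}(D)$ in assertion 1, and $D\subset G^{-1}(D)$ in assertion 2. Taking measures proves both.

For assertion 3, we use the min–max argument of [15]. By Theorem 4.2, $f\mapsto f\circ T$ is a bijection from $H^1(\operatorname{int}K)$ to $H^1(S^n\setminus K)$. It multiplies each Rayleigh quotient by a factor in $[\theta^2,1]$. ∎

For a single ball, assertions 1 and 2 reduce to the Bishop–Gromov volume bound.

## 6 Conclusion

With direct light and the cost $\log(1-x\cdot y)$, the far-field reflector plays on the sphere the role that the Brenier map plays in Gaussian space. For every admissible target, the mirror is convex and the optimal map is a 1-Lipschitz retraction. Letting the dimension grow gives Caffarelli's theorem. Moving far from the vertex of the cone gives a reflection principle for convex sets of positive asymptotic volume ratio.

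The results have three limitations. The source is the whole sphere, and we make no claim about optimal maps from a hemisphere to a full-dimensional target. Analyticity and rigidity are proved only for $k=n$. Finally, Corollary 5.1 concerns the exact reflector and does not include the error of computing it.

## Appendix A. Standard results

**(A1) Kantorovich duality** [18, Theorem 5.10]. Let $c$ be continuous on a product of compact metric spaces that carry finite measures of equal mass. Then there are a continuous function $\psi$ on the second space and a coupling concentrated on the pairs $(x,y)$ for which $y$ minimizes $c(x,\cdot)-\psi$.

**(A2) Semiconcave functions** [18, Chapters 10 and 14]. A locally semiconcave function $w$ is differentiable on a set $\mathcal D$ of full measure, and $Dw$ is continuous relative to $\mathcal D$. At almost every $X$, it has a second-order Taylor expansion with a symmetric matrix $D^2w(X)$, and
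$$Dw(X')=Dw(X)+D^2w(X)(X'-X)+o(|X'-X|)\qquad(X'\in\mathcal D).$$

**(A3) Jensen's lemma** [9, Lemma A.3]. Let a semiconcave function $\Psi$ have a strict local minimum at a point. Then every neighborhood of that point contains a set of positive measure, at each point of which $\Psi$ plus some linear function has a local minimum.

**(A4) Elliptic regularity.** Let $\mathcal F(M,X)$ be convex and uniformly elliptic in $M$, and locally Lipschitz in $X$ uniformly in $M$. A $C^{1,1}_{\rm loc}$ function that satisfies $\mathcal F(D^2u,X)=0$ almost everywhere is a viscosity solution, by (A3). It belongs to $C^{2,\alpha}_{\rm loc}$ for some $\alpha>0$ [7, Theorems 6.6 and 8.1]. A $C^{2,\alpha}$ solution of a real-analytic elliptic equation is real-analytic [16].
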